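# Linear Growth under Reduced Error Pruning for Gini Trees on One Numerical Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruned decision trees have long been observed to grow linearly with the sample size. Attempts to explain this have concentrated on Reduced Error Pruning. They rely on unproved assumptions about the shape of the tree that is being pruned.

In this paper we prove the linear growth for two-class trees that are fully grown with the Gini index on one numerical attribute. The distribution is arbitrary, except that the attribute has no atoms, the Bayes error is positive, and the conditional class probability almost surely differs from 1/2. For every fixed ratio of pruning examples to training examples, with probability tending to one, the pruned tree has linearly many leaves and its error exceeds the Bayes error by a constant. Consequently, as long as at least a constant fraction of the data is used for pruning, the method is consistent if and only if the fraction used for growing tends to zero.

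The analysis rests on an exact description of what greedy splitting leaves random: given the splits above a node, noise labels in the node form a uniformly random lattice path in a convex region.

## 1. Introduction

A decision tree that is grown until it fits noisy training data has a number of leaves proportional to the sample size. The pruning phase is supposed to remove the leaves that describe only noise. In experiments it often does not: the pruned tree keeps growing linearly long after its accuracy has stopped improving (Catlett, 1991; Oates & Jensen, 1997).

*Reduced Error Pruning* (REP) (Quinlan, 1987) has been the test case for explaining this phenomenon. It returns the pruning that makes the fewest errors on a separate set of pruning examples. Oates and Jensen (1999) and Elomaa and Kääriäinen (2001) argued that REP is unlikely to collapse a sufficiently bushy tree fitted to noise. They left open whether the trees that a greedy algorithm actually grows retain linear size.

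The question is delicate because two effects compete. A small node occasionally receives pruning examples that happen to agree with its subtree, and REP gains by keeping it. To keep the node, however, REP must keep the path leading to it, together with every wrongly labeled leaf that hangs from the path. Greedy splitting prefers to cut small pieces off the ends of a node, so such leaves do occur. When pruning examples are plentiful, the gains are very rare and each wrong leaf is expensive.

We show that the gains win, whatever the noise level and whatever the fixed proportion of pruning examples. The setting is one numerical attribute, as in the growth analysis of Elomaa and Kääriäinen, and the tree is fully grown with the Gini index of CART (Breiman, Friedman, Olshen, & Stone, 1984). Suppose that the attribute has no atoms, the Bayes error is positive, and the two classes are almost nowhere equally likely. Theorem 12 states that, with probability tending to one, the pruned tree has linearly many leaves and its error stays a constant above the Bayes error. No smoothness of the class probability is needed, and the result holds for all three usual ways of labeling the leaves.

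Section 2 fixes the algorithm and Section 3 reviews earlier analyses. In Section 4 we determine the distribution of the labels in a node given the splits above it. Section 5 shows that a subtree which has just been cut off yields a gain that is a power of its size. In Section 6 we show that these gains outweigh the cost of long sequences of small cuts. Section 7 passes to arbitrary distributions and proves the main theorem. Further related research is discussed in Section 8, and Section 9 concludes.

## 2. The Analyzed Learning Algorithm

### 2.1 Tree Growing

Examples $(x,y)\in\mathbb R\times\{0,1\}$ are drawn independently from a fixed distribution in which $x$ has no atoms. We write $\eta(x)=\mathbf{Pr}\{y=1\mid x\}$ and denote the Bayes error by $R^*=\mathbf E\min(\eta,1-\eta)$. There are $t$ training examples and $n$ pruning examples.

The tree $T$ is grown on the training examples until every leaf is pure. Each split maximizes the decrease in the Gini index, and among equally good splits the leftmost is taken. The threshold may be placed anywhere between the two training values that it separates, by any rule that depends only on the training set.

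### 2.2 Pruning and Leaf Labeling

A *pruning* of $T$ is obtained by turning some internal nodes into leaves. REP visits the nodes bottom-up and turns a node into a leaf whenever this does not increase the number of errors on the pruning set. We denote its output by $T'$.

Three labelings of the leaves are in use (Elomaa & Kääriäinen, 2001). In the *training labeling* every leaf predicts the majority class of its training examples. In the *mixed labeling* the new leaves predict the majority class of their pruning examples. In the *pruning labeling* all leaves do so. Ties go to a fixed class.

Under each labeling, $T'$ has the fewest errors on the pruning set among all prunings (Elomaa & Kääriäinen, 2001, Theorem 1). Relabeling a leaf by its pruning examples cannot add errors. Hence we have the following property, which is all that we use of REP.

> **(R)** Under each labeling, $T'$ makes no more errors on the pruning set than any pruning of $T$ with the training labeling.

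**Example** Let $x$ be uniform on $[0,1]$ and let $\eta\equiv q\in(0,1/2)$. Consider the tree that splits off the runs of equal labels one at a time from the left, with thresholds at midpoints. It has the same runs as leaves as the Gini tree (see Lemma 1). Let $n$ be proportional to $t$ and use the training or the mixed labeling. By the law of large numbers, a pruning that keeps the runs in $[0,z]$ makes at least $n\bigl(q+zq(1-2q)\bigr)-o(n)$ errors, uniformly in $z$. The root alone makes $nq+o(n)$ errors. Thus REP keeps only $o(t)$ leaves of this tree, and a proof of linear growth has to use the way in which the splits are chosen.

## 3. Previous Work

Oates and Jensen (1997) documented linear growth for several pruning methods. They later built a statistical model of REP, in which pruning below a node makes it ever less likely that the node itself is pruned (Oates & Jensen, 1999). The model assumes a tree that is complete down to a given depth, with equal class proportions in the nodes at that depth.

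Elomaa and Kääriäinen (2001) replaced these assumptions by the notion of *safe nodes*, the topmost nodes that have a leaf as a child. For pure noise they bounded the probability that REP returns a single leaf by a function that decreases exponentially in the number of safe nodes. They also proved that on one numerical attribute the unpruned tree has linear expected size. To connect the two results, they conjectured that the number of safe nodes grows linearly.

These analyses concern the event that a given subtree is collapsed. They give no linear lower bound on the size of the pruned tree and no lower bound on its error. Our analysis does not go through safe nodes. It follows the greedy splitting process itself.

## 4. Basic Properties of Gini Trees

From now on we fix $\nu\in(0,1/4)$ and $\rho\ge1$, and put $Q=[\nu,\frac12-\nu]$ and $\Theta=[\frac\nu2,\frac12-\frac\nu2]$. Unless otherwise indicated, constants depend only on $\nu$, $\rho$, and parameters that have been fixed earlier.

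### 4.1 Words and Cuts

We identify a node with the *word* $w\in\{0,1\}^m$ formed by the classes of its training examples in increasing order of $x$. Its length is $|w|=m$. A *subword* consists of consecutive letters.

The *path* of $w$ consists of the points $(k,S_k)$, where $S_k=w_1+\dots+w_k$. Its *density* is $\theta=S_m/m$, and we write $\sigma=\sqrt{\theta(1-\theta)}$. The *deviation* $D_k=S_k-\theta k$ is the height of the path above the *chord* that joins its endpoints. Let $\bar k=\min(k,m-k)$.

Splitting after position $k$ decreases the Gini index, weighted by the number of examples, by $2Z_k^2$, where

$$Z_k=|D_k|\sqrt{\frac{m}{k(m-k)}}$$

is the *score* of $k$. Let $Z(w)$ be the largest score, or 0 if $w$ is pure. The *cut* of an impure word is the point $(k,S_k)$ at the leftmost maximizer. Directly from the definitions,

$$\frac{|D_k|}{\sqrt{\bar k}}\le Z_k\le |D_k|\sqrt{2/\bar k}\le\sqrt{2\bar k},\qquad Z(w)\ge\min(\theta,1-\theta).\tag{1}$$

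The shorter child of a node is *light* and the other is *heavy*; if their lengths are equal, the left one is light. The *heavy path* of $w$ starts at $w$ and always continues to the heavy child.

**Definition** Let $K\subseteq\mathbb R^2$ be convex, and call its points *admissible*. A *convex word* is a random word that is uniformly distributed over the words of length $m$ with $s$ ones whose path is admissible. This set of words is assumed to be nonempty. The convex word has *room* $h$ if at least one of the points $(0,\pm h)$ and $(m,s\pm h)$ is admissible.

The chord is always admissible, and room $h$ implies any smaller room. Reversing a convex word, or exchanging zeros and ones, gives a convex word.

**Lemma 1** *Given the cut $(k,S_k)$ of an impure convex word, its two children are independent convex words, each with room $|D_k|$. Moreover, a cut never separates two equal letters.*

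**Proof** The cut determines the score $z=Z_k>0$. A word whose path passes through $(k,S_k)$ has this cut if and only if $Z_j<z$ for $0<j<k$ and $Z_j\le z$ for $k<j<m$. In other words, its path lies in the set $E$ obtained from the ellipse

$$\{(u,v):(v-\theta u)^2\le z^2u(m-u)/m\}$$

by removing the boundary points with $0<u<k$. An ellipse is strictly convex, so $E$ is convex. The words with the given cut are therefore all concatenations of a left part and a right part whose paths lie in $K\cap E$. This set contains $(k,\theta k)$, which gives the room.

The cut lies on the boundary of the ellipse, and its two neighbors on the path lie in the ellipse. Hence it is not their midpoint. □

We use the lemma repeatedly in the following way. Reveal cuts from the top down, each time choosing the next node on the basis of what has been revealed. Then the unexplored nodes are conditionally independent convex words.

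The product structure in the proof gives slightly more. Suppose that the letters of the root are independent with arbitrary probabilities in $(0,1)$, and that we first reveal their sum. The unexplored nodes are still conditionally independent, and each node on which the letter probability is constant is a convex word.

### 4.2 Probabilistic Tools

Consider paths with steps 0 and 1 and fixed endpoints, uniformly distributed subject to a *floor* and a *ceiling*, $L_k\le S_k\le U_k$. We use three standard facts.

**Monotonicity.** If the endpoints, the floor, or the ceiling are raised, and some path remains, then the distribution increases stochastically. Also, decreasing events are positively correlated. These are the inequalities of Holley (1974) and of Fortuin, Kasteleyn, and Ginibre (1971); see also Ahlswede and Daykin (1978). They apply because the pointwise minimum of an old and a new path is an old path, and their maximum is a new path.

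In a convex word the floor is at most $\lceil\theta k\rceil$, because the chord is admissible. Thus we can always raise the floor to the constraint $D_k\ge0$.

**Invariance principle.** Take a path with no floor or ceiling on an interval of length of order $N$, whose endpoints have deviations $O(\sqrt N)$. Divide time by $N$ and deviations by $\sigma\sqrt N$. As $N\to\infty$, the result converges to the Brownian bridge with the limiting endpoints (Billingsley, 1968, Section 24). The convergence is uniform for $\theta$ bounded away from 0 and 1.

**Iterated logarithm.** A Brownian bridge $B$ with $B(0)=0$ almost surely has $\liminf_{s\downarrow0}B(s)/\sqrt s=-\infty$.

### 4.3 Fluctuations of a Convex Word

The splits above a node cannot force its path to fluctuate much more than a free path does.

**Lemma 2** *There are absolute constants $C,c>0$ such that for every convex word, every $1\le k\le m$, and every $z>0$,*

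$$\mathbf{Pr}\Bigl\{\max_{j\le k}|D_j|\ge z\sqrt k\Bigr\}\le Ce^{-cz^2}.$$

*The same holds at the right end.*

**Proof** For a path with no floor or ceiling, $D_j/(m-j)$ is a martingale (Serfling, 1974). For $j\le m/2$ its increments have range at most $2/m$. Hoeffding's maximal inequality, applied from both ends, gives $\mathbf{Pr}\{\max_jD_j\ge u\}\le2e^{-u^2/m}$, and likewise for $-D_j$.

For a convex word, raise both endpoints by $u_0=\lceil2\sqrt m\rceil$, raise the floor to the original chord, and remove the ceiling. The result is a free path conditioned on an event of probability at least $1-2e^{-4}>1/2$. By monotonicity, $\mathbf{Pr}\{\max_jD_j\ge u_0+u\}\le4e^{-u^2/m}$. By symmetry, $Y(w)=\max_j|D_j|/\sqrt m$ has sub-Gaussian norm bounded by an absolute constant.

A prefix of a convex word, given its number of ones, is a convex word. Let $Y_i$ be the value of $Y$ for the prefix of length $\min(2^ik,m)$. The densities of the prefixes with indices $i-1$ and $i$ differ by at most $2^{1-i/2}Y_i/\sqrt k$. Therefore

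$$\max_{j\le k}|D_j|\le\sqrt k\Bigl(Y_0+2\sum_{i\ge1}2^{-i/2}Y_i\Bigr).$$

The triangle inequality for the sub-Gaussian norm completes the proof. □

Conversely, room guarantees that a high score is available.

**Lemma 3** *For all $A,\varepsilon>0$ there are $\beta,h_0>0$ with the following property. If a convex word has $\theta\in\Theta$ and room $h$, where $h_0\le h\le\sqrt m$, then with probability at least $1-\varepsilon$ some position $k$ has $\bar k\ge\beta h^2$ and $|D_k|\ge A\sqrt{\bar k}$.*

**Proof** We use only that $\theta$ is bounded away from 0 and 1, so by symmetry we may assume that $(0,-h)$ is admissible. Let $N=\lfloor h^2/2\rfloor\le m/2$. By convexity, all deviations in $[-h/2,0]$ are admissible at positions $k\le N$. By Lemma 2 there is a $z$ such that $D_N\le z\sqrt N$ with probability at least $1-\varepsilon/2$.

Condition on such a value of $D_N$. On $[0,N]$, raise the right endpoint to deviation $z\sqrt N+O(1)$, raise the floor to $D_k\ge-h/2$, and remove the ceiling. This can only lower the probability that $D_k\le-A\sqrt k$ for some $k\in[\beta h^2,N]$.

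As $h\to\infty$, the new path converges to a Brownian bridge from 0 to $z/\sigma$ that is conditioned to stay above $-1/(\sqrt2\sigma)$. The conditioning event has probability bounded away from zero. By the law of the iterated logarithm, the probability in question exceeds $1-\varepsilon/2$ when $\beta$ is small and $h$ is large. □

## 5. The Gain of a Newly Cut Subtree

### 5.1 Measuring the Gain

In this section and the next, $q\in Q$ and $\lambda\in[1/(2\rho),\rho]$. All constants are uniform in $q$ and $\lambda$.

A word of length $m$ has $m-1$ *inner gaps* between its letters and two *bordering gaps*. Put into each gap an independent number of pruning examples, geometrically distributed on $\{0,1,\dots\}$ with mean $\lambda$. Let each of these examples be positive independently with probability $q$. Section 7 relates this model to the real pruning set.

The best prediction is 0, and we measure how much a pruning gains over it. A leaf with training label 0 has *credit* 0. The credit of a leaf with training label 1 is the number of positive examples in its inner gaps, minus the number of negative ones there, minus the number of all examples in its bordering gaps. The last term makes the positions of the thresholds irrelevant.

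Let $\Gamma(w)$ be the largest total credit of a pruning of the tree grown on $w$. The *gain* $g(w)$ is the expectation of $\Gamma(w)$ over the pruning examples. It has three properties.

- **(G1)** If $w$ has children $u$ and $v$, then $g(w)\ge g(u)+g(v)$.
- **(G2)** Always $g(w)\ge-2\rho|w|$. If $\theta<1/2$, then $g(w)\ge0$.
- **(G3)** If $\theta<1/2$ and $w$ contains the subword 11, then $g(w)\ge c^{|w|}$ for a constant $c>0$.

For (G1), combine the best prunings of the children. For (G2), collapse $w$ into a leaf. For (G3), note that $\Gamma(w)\ge0$, and consider the event that the only example in the $|w|+1$ gaps is a positive one between the two ones. By Lemma 1 these ones lie in the same leaf, so the unpruned tree then has credit 1.

Fix a large constant $m_0$ with $10m_0^{-1/3}\le\nu/2$. A word of length $m\ge m_0$ is *centered* if $|\theta-q|\le10m^{-1/3}$. Its density then lies in $\Theta$. A convex word of length $m\ge m_0$ is *regular* if $|\theta-q|\le9m^{-1/3}$ and it has room $(\nu/3)\sqrt m$.

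Let $b>0$ be fixed and $m$ large. In a regular word with $\max_j|D_j|\le bm^{2/3}/2$, every subword of length at least $bm$ is centered. Hence, by Lemma 2,

$$\mathbf{Pr}\{\text{some subword of length at least }bm\text{ is not centered}\}\le Ce^{-cb^2m^{1/3}/4}.\tag{2}$$

**Lemma 4** *There is a finite function $\omega$, with $\omega(z)\to0$ as $z\to\infty$, such that the light child $u$ of any centered convex word satisfies*

$$\mathbf E\bigl[\,|u|\,;\ |u|\ge z\text{ and }u\text{ is not regular}\,\bigr]\le\omega(z).$$

**Proof** Suppose that the cut is at $k$, with $\bar k\ge m_0$ and $|D_k|\le\bar k^{2/3}$. The density of $u$ is then within $10(2\bar k)^{-1/3}+\bar k^{-1/3}\le9\bar k^{-1/3}$ of $q$. By Lemma 1 and (1), $u$ has room $|D_k|\ge(\nu/2)\sqrt{\bar k/2}$. So $u$ is regular. By Lemma 2, the probability that $|u|=j\ge m_0$ and $u$ is not regular is thus at most $2Ce^{-cj^{1/3}}$. Summing over $j$ gives the claim. □

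### 5.2 A Constant Gain

**Lemma 5** *There is a $\delta_0\in(0,1]$ such that $\mathbf Eg(w)\ge\delta_0$ for every regular word $w$.*

**Proof** We use induction on $m=|w|$.

*Words of bounded length.* We show that some admissible path contains 11. Take any admissible path and replace $S_k$ by the median $S'_k$ of $S_k$, $\lfloor\theta k\rfloor$, and $\lceil\theta k\rceil$. This is again an admissible path. After reversing if necessary, the room $h$ is at the left end.

If $(0,h)$ is admissible, take the path $\max(S'_k,\min(k,2))$. If $(0,-h)$ is admissible, take $\min(S'_k,\max(0,k-j))$ with $j=\lceil2/\theta\rceil$. In both cases the new path contains 11. It differs from $S'$ only at positions $k\le2j$, and there it lies within distance 3 of the chord, on the side of the room. It is therefore admissible when $m_0$ is large. By (G2) and (G3), $\mathbf Eg(w)\ge(c/2)^m$.

*Long words.* Let $u_0$ and $v$ be the light and heavy children of $w$, and let $u_1$ and $v'$ be those of $v$. Let $m\to\infty$. By (2), $v$ and $v'$ are centered with probability tending to one.

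By Lemma 3, $Z(w)\to\infty$ in probability. By (1), so do $|u_0|$ and the room of $v$. Applying Lemma 3 to $v$ shows that $|u_1|\to\infty$ in probability as well. By Lemma 4, $u_0$ and $u_1$ are regular with probability tending to one. All these statements are uniform over regular words.

Hence there is an $m_1$ such that for $m>m_1$, with probability at least 1/2, the words $u_0$ and $u_1$ are regular and $v'$ is centered. This event is determined by the two cuts. On it, $g(w)\ge g(u_0)+g(u_1)$, and otherwise $g(w)\ge0$. The inductive hypothesis gives $\mathbf Eg(w)\ge\frac12\cdot2\delta_0$. So $\delta_0=(c/2)^{m_1}$ works. □

### 5.3 A Polynomial Gain

The constant $\delta_0$ is tiny compared with the cost of one wrongly labeled leaf. Cuts with a high score, however, hardly ever produce such leaves. We can therefore follow the heavy path for as long as the score stays high.

**Lemma 6** *There are $\alpha\in(0,1/2]$ and $\delta\in(0,1]$ such that $\mathbf Eg(w)\ge\delta|w|^\alpha$ for every regular word $w$.*

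**Proof** Choose $A$ so that $(2\rho+1)\,\omega(A^2/2)\le\delta_0/2$. Let $m=|w|$, let $v_0=w,v_1,\dots$ be the heavy path, and let $u_i$ be the light child of $v_i$. Let $\tau$ be the first $i$ such that $v_i$ is not centered, or $|v_i|<4^{-16}m$, or $Z(v_i)<A$.

*(i): Many letters are cut off before $\tau$.* We claim that there is a $\beta>0$ such that, for large $m$, with probability at least 1/2 one of the following holds:

- $\sum_{i<\tau}\sqrt{|u_i|/m}\ge16$;
- at least 16 of the words $u_i$ with $i<\tau$ have length at least $\beta m$.

We follow the heavy path in stages $s=0,\dots,15$. Stage $s$ starts at a node $v$ of length at least $4^{-s}m$ with room $b_s\sqrt m$, where $b_s\in(0,2^{-s}]$ is a constant. Stage 0 starts at $w$.

Suppose that $v$ is centered. By Lemmas 3 and 2 there are constants $\beta'>\beta_s>0$, with $\beta_s\le4^{-s}/2$, such that the following holds in $v$ with conditional probability at least $63/64$. Some position has $\bar k\ge\beta'm$ and $|D_k|\ge2A\sqrt{\bar k}$, while $|D_j|\le A\sqrt{\beta'm}$ whenever $\bar j\le\beta_sm$. Deleting fewer than $\beta_sm$ letters from the ends of $v$ then moves the chord by at most $A\sqrt{\beta'm}$. So the score of position $k$ stays at least $A$ during such deletions.

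If one of the cuts made in this period removes a child of length at least $\beta_s^2m/256$, the next stage starts at its heavy sibling. That node has length at least $4^{-s-1}m$ and, by (1), room $A\beta_s\sqrt{m/512}$. Otherwise $\beta_sm$ letters are removed in shorter children. Each of these satisfies $\sqrt{|u_i|/m}\ge16|u_i|/(\beta_sm)$, so the first alternative holds.

By (2), the total probability of failure is at most $16/64+o(1)$, and the claim follows. Choose $\alpha\le1/2$ with $\beta^\alpha\ge1/2$. Either alternative gives $\sum_{i<\tau}|u_i|^\alpha\ge8m^\alpha$. Thus, for large $m$,

$$\mathbf E\sum_{i<\tau}|u_i|^\alpha\ge4m^\alpha.\tag{3}$$

*(ii): Induction.* Since $|v_\tau|\ge4^{-17}m$, (2) and (G2) give $\mathbf Eg(v_\tau)\ge-\delta_0/2$ for large $m$. Let this inequality and (3) hold for $m>m_2$, and put $\delta=\delta_0m_2^{-\alpha}$. For $m\le m_2$ the assertion follows from Lemma 5.

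Let $m>m_2$. By Lemma 5 and the inductive hypothesis, a regular word of length $k<m$ has expected gain at least $f(k)=(\delta_0+\delta k^\alpha)/2$. Note that $f(k)\le k$. If $\tau>i$, then $|u_i|\ge A^2/2$ by (1).

The event $\tau\ge i$ is determined by the cuts above $v_i$, and the event $\tau>i$ by these together with the cut of $v_i$. Lemma 4 and the choice of $A$ therefore give

$$\mathbf E\bigl[g(u_i)-f(|u_i|)\,;\ \tau>i\bigr]\ge-\frac{\delta_0}2\,\mathbf{Pr}\{\tau\ge i\}.$$

Summing over $i$ and using (G1) and (3), we get

$$\mathbf Eg(w)\ge\frac{\delta_0}2\mathbf E\tau+2\delta m^\alpha-\frac{\delta_0}2(\mathbf E\tau+1)-\frac{\delta_0}2=2\delta m^\alpha-\delta_0\ge\delta m^\alpha.\qquad\square$$

## 6. Long Sequences of Small Cuts

The exponent $\alpha$ may be very small. To obtain a linear gain we must also follow the heavy path when the scores are low, and then every cut costs a constant on average. The danger is that the path makes many tiny cuts in succession and hardly ever a large one.

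We exclude this by two arguments that meet at the score $\sigma$. If a position far from the ends has a score above $\sigma$, then a long child is cut off soon with sufficient probability. If no such position exists, then the node begins with a stretch of labels that is very rare in the sample.

### 6.1 Nearly Straight Paths

The first lemma is deterministic. It says that a nearly straight stretch at the end of a word cannot compete for long with a score above $\sigma$.

**Lemma 7** *For every $a_1>1$ there are $\zeta>0$ and an integer $r$ with the following property. Let $\varepsilon>0$ and $A$ be given, let $L$ be large enough in terms of them, let $N\ge L$, and let $m$ be large enough in terms of all these. Suppose that a word of length $m$ has $\theta\in\Theta$ and that, for some $a\in[a_1,A]$,*

1. *on each of the ranges $k\le L$ and $k\ge m-L$, we have $|D_k|<1$ and any two deviations differ by at most $1+\zeta$;*
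2. *$|D_k|\le a\sigma\sqrt{\bar k}$ whenever $L\le\bar k\le N$;*
3. *$Z_k\ge(a+\varepsilon)\sigma$ for some $k$ with $\bar k>N$.*

*Then one of the first $r$ nodes on its heavy path has a light child of length at least $N/2$.*

**Proof** Positions and deviations refer to the original word. Suppose that at most $L_0$ letters have been deleted from each end, where $L_0$ will depend only on $a_1$ and $\nu$. The chord has then moved by less than 1. For large $L$ and $m/N$, the position in condition 3 still has score above $(a+2\varepsilon/3)\sigma$, and the positions in condition 2 have scores below $(a+\varepsilon/3)\sigma$. So the next cut has either $\bar k>N$, in which case we are done, or $\bar k<L$.

In the latter case the cut removes a piece of some length $j$ from one end. Read the word from that end, and let $\Delta$ be the number of ones in the piece minus $\theta j$. The score of any such piece is $|\Delta|/\sqrt j+O(L/m)$. Hence the piece removed satisfies

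$$a_1\sigma\sqrt j\le|\Delta|\le1+\zeta.\tag{4}$$

We take $\zeta$ small in terms of $a_1$ and $\nu$. In particular $1+\zeta<a_1$, so that $j<1/\sigma^2$. Write $p=1-\theta\ge(1+\nu)/2$. We make three observations about the successive pieces at one end.

*(i): A piece with $\Delta<0$ has $\Delta\le-a_1^2p$.* Suppose that it contains a one. As $\theta^2j<1$, we get $|\Delta|\le\theta j-1\le\sigma^2j$. Then $\Delta^2\le(1+\zeta)\sigma^2j$, contrary to (4). So the piece consists of zeros and $\Delta=-\theta j$. Now (4) gives $\theta j\ge a_1^2p$.

*(ii): The next piece is a single one.* The next letter is a one, since otherwise the deviation would fall by at least $a_1^2p+\theta>1+\zeta$. This letter alone has $|\Delta|/\sqrt j=p$, and every longer piece has a value that is smaller by a fixed margin. Indeed, 11 does not occur, because $2p>1+\zeta$. The pieces 10 and 100 have $|\Delta|\le p$. The piece 101 has $|\Delta|\le\min(3p-1,1+\zeta)\le(3p+\zeta)/2<\sqrt3\,p$. For $j\ge4$ the value is at most $(1+\zeta)/2<p$.

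*(iii): The piece after that has $\Delta<0$ again.* The deviation has just risen by $p$, so it can rise further by at most $\theta+\zeta<\sigma$. That is too little for (4).

Before the first piece with $\Delta<0$, each piece raises the deviation by at least $\sigma$. From then on, each pair of pieces lowers it by at least $(a_1^2-1)p$. By condition 1, the number of pieces at each end is bounded by some $r_0$ that depends only on $a_1$ and $\nu$. Take $L_0=r_0\max_{\theta\in\Theta}\sigma^{-2}$ and $r=2r_0+1$. □

### 6.2 The Probability of a Long Cut

Fix $a_0>1$. A word is *$\ell$-quiet* if $Z_k\le a_0\sigma$ for all $k$ with $\bar k\ge\ell$. Let $r$ be given by Lemma 7 for $a_1=(1+a_0)/2$. Let $\kappa(w)$ be the greatest length of a light child of the first $r$ nodes on the heavy path of $w$, and put

$$J_\ell(w)=\min(\ell,\kappa(w))^\alpha.$$

It is essential in the next lemma that $r$ does not depend on $H$.

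**Lemma 8** *For every $H>0$ there is an $\ell$ such that every sufficiently long convex word with $\theta\in\Theta$ satisfies*

$$\mathbf EJ_\ell(w)\ge H\cdot\mathbf{Pr}\{w\text{ is not }\ell\text{-quiet}\}.$$

**Proof** Denote the probability on the right by $\pi$. Choose $A$ so that $(A^2\sigma^2/2)^\alpha\ge2H$ for all $\theta\in\Theta$. We will have $\ell\ge A^2$. By (1), $Z(w)>A\sigma$ then implies $J_\ell(w)\ge2H$. We may therefore assume that, with probability at least $\pi/2$, the word is not $\ell$-quiet and has $Z(w)\le A\sigma$.

We turn such words into words that satisfy Lemma 7. The parameters $\varepsilon$, $L$, and $j_1$ below are chosen in this order, with $\varepsilon\le(a_0-a_1)/2$.

*(i): Choosing a range of scales.* Let $d=\lceil A/\varepsilon\rceil$. Take integers $j_1<\dots<j_d$ with $\varepsilon j_{s+1}\ge j_s+2$, and put $\ell=2^{j_d+2}$. The function $z(i)=\max\{Z_k/\sigma:\bar k\ge2^i\}$ is nonincreasing. For the words under consideration its values up to $i=j_d+2$ lie in $(a_0,A]$. Hence $z(\varepsilon j)-z(j+2)\le\varepsilon$ for some $j\in\{j_1,\dots,j_d\}$.

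Let $a$ be the multiple of $\varepsilon$ with $a+\varepsilon\le z(j+2)<a+2\varepsilon$. Then $a\in[a_1,A]$. There are at most $d^2$ pairs $(j,a)$. So for one fixed pair the following event $F$ has probability at least $\pi/(2d^2)$:

$$Z(w)\le A\sigma,\qquad z(\varepsilon j)\le a+3\varepsilon,\qquad z(j+2)\ge a+\varepsilon.$$

*(ii): Pressing the path towards the chord.* Condition on $F$ and on $S_k$ for all $k$ with $\bar k\ge2^{j+2}$. The two end portions of the path are independent. Each is uniform subject to one constraint per position, and each constraint is an interval that contains the chord.

Consider the left portion. For $1\le i<j$, let $E_i$ be the decreasing event that $D_k\le a_i'\sigma\sqrt k$ for all $k\in[2^i,2^{i+1}]$. Here $a_i'=1$ if $i<\varepsilon j$, and $a_i'=a$ otherwise.

To bound the probability of $E_i$ from below, condition also on the path outside $(2^{i-1},2^{i+2})$. By (1), the deviations at the ends of this interval are at most $2A\sigma2^{i/2}$. Raise them to this level, rounding up, and raise the floor to the chord. Remove the ceiling, except that for $i\ge\varepsilon j$ we keep the constraint $D_k\le(a+3\varepsilon)\sigma\sqrt k$ on $[2^i,2^{i+1}]$. These changes can only lower the probability of $E_i$.

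Let $B$ be a Brownian bridge on $[1/2,4]$ from $2A$ to $2A$, and let $Y=\max_{1\le s\le2}B(s)/\sqrt s$. The variable $Y$ has no atoms. Indeed, $B$ is the sum of a Gaussian multiple of a tent function and an independent process, and $Y$ is strictly increasing in the Gaussian coefficient. As $i\to\infty$, our lower bounds in the two cases converge, uniformly in $a$ and $\theta$, to

$$\mathbf{Pr}\{Y\le1\mid B\ge0\}\qquad\text{and}\qquad\mathbf{Pr}\{Y\le a\mid B\ge0,\ Y\le a+3\varepsilon\}.$$

The first limit is a positive number, say $2c_A$. The second tends to 1 as $\varepsilon\to0$, uniformly in $a\ge1$. Choose $\varepsilon$ so that the second limit exceeds $2^{-\alpha/32}$ and $c_A^{\,\varepsilon}\ge2^{-\alpha/16}$.

There is then a constant $i_0$ such that for $i\ge i_0$ the two lower bounds are at least $c_A$ and $2^{-\alpha/16}$, respectively. By positive correlation, the events $E_i$ with $i_0\le i<j$ all hold with probability at least $2^{-\alpha j/8}$.

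Conditioning on them keeps the constraints in the same form. So we may repeat the argument for $-D_k$, and then for both signs at the right end. We conclude that, with probability at least $2^{-\alpha j/2}\,\mathbf{Pr}\{F\}$, the event $F$ holds and

$$|D_k|\le a\sigma\sqrt{\bar k}\qquad\text{for }2^{i_0}\le\bar k\le2^j.\tag{5}$$

*(iii): Straightening the ends.* Let $L\ge2^{i_0}$ be a large constant. We first construct a nearly straight admissible path $P$ on $[0,2L]$.

At each position $k$, at least one of $\lfloor\theta k\rfloor$ and $\lceil\theta k\rceil$ is admissible. Let $f_k=\theta k-\lfloor\theta k\rfloor$. Let $\psi$ be the largest $f_k$ among the positions $k\le2L$ at which $\lceil\theta k\rceil$ is not admissible, or 0 if there are none. Put $P_k=\lfloor\theta k\rfloor$ if $f_k\le\psi$ and this point is admissible. Otherwise put $P_k=\lceil\theta k\rceil$, which is then admissible.

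We claim that all deviations of $P$ lie in $[-\psi,\,1-\psi+2L/m]$. This is clear unless $0<f_k\le\psi$ and $\lfloor\theta k\rfloor$ is not admissible. In that case let $k'\ne k$ be a position that defines $\psi$. By convexity, if a deviation $e$ is admissible at some position, then all deviations between 0 and $(1-2L/m)e$ are admissible at the later positions up to $2L$. If $k'<k$, this gives $f_k>(1-2L/m)\psi$. If $k<k'$, it gives $1-\psi>(1-2L/m)(1-f_k)$. In both cases $1-f_k\le1-\psi+2L/m$, as claimed. The steps of $P$ are integers within $1+2L/m$ of $\theta$, so for large $m$ they are 0 or 1.

Now take a path $S$ that satisfies $F$ and (5). Replace $S_k$ by $P_k$ for $k\le L$, and by the median of $S_k$, $P_L$, and $P_L+k-L$ for $k\ge L$. Since $|D_{2L}|\le A\sigma\sqrt{2L}$, for large $L$ the new path agrees with $S$ from position $2L$ on. On $[L,2L]$ it lies between $S$ and $P$. Hence it is admissible, and its deviation there is at most $\max(1,|D_k|)\le a\sigma\sqrt k$ in absolute value. Do the same at the right end.

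For large $m$, the resulting word satisfies the conditions of Lemma 7 with $N=2^j$. At most $2^{4L}$ words are mapped to the same word, and all admissible words are equally likely. Thus

$$\mathbf EJ_\ell(w)\ge2^{\alpha(j-1)}\cdot2^{-4L}\cdot2^{-\alpha j/2}\cdot\frac{\pi}{2d^2}.$$

Neither $L$ nor $d$ depends on $j_1$. So the right-hand side is at least $H\pi$ when $j_1$ is large. □

### 6.3 Quiet Nodes Are Rare

The next estimate is a form of Breiman's (1967) theorem on square root boundaries. We include a proof because we need uniformity in $q$.

**Lemma 9** *For every $\gamma\in(0,1)$ there is an $a_2>1$ with the following property. For every $\ell$ there is a $C$ such that independent letters with probability $q\in Q$ satisfy, for all $N\ge1$,*

$$\mathbf{Pr}\bigl\{|S_k-qk|\le a_2\sqrt{q(1-q)k}\ \text{ for all }\ell\le k\le N\bigr\}\le CN^{\gamma-1}.$$

**Proof** Let $G(z)=1+\gamma-z^2-\gamma z^4/3$. As $G(1)>0$, we can choose $a_2\in(1,6/5]$ with $G(a_2)>0$. For $|z|\le a_2$,

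$$\tfrac12G''(z)-\tfrac z2G'(z)+(1-\gamma)G(z)=-\gamma^2-\gamma z^2+\tfrac13\gamma(1+\gamma)z^4\le-\gamma^2.$$

Let $\xi_k=(S_k-qk)/\sqrt{q(1-q)k}$. When $|\xi_k|\le a_2$, the next step of $\xi$ is $O(k^{-1/2})$. By Taylor's formula, the conditional expected increment of $k^{1-\gamma}G(\xi_k)$ is then at most $k^{-\gamma}(-\gamma^2+O(k^{-1/2}))$.

Start this process at a large constant time $k_0\ge\ell$ with $|\xi_{k_0}|\le a_2$, and stop it when $|\xi_k|>a_2$. It is a nonnegative supermartingale. The probability that it has not stopped by time $N\ge k_0$ is at most $2k_0^{1-\gamma}/(N^{1-\gamma}G(a_2))$. □

### 6.4 A Linear Gain

We can now balance the gains against the costs. In the following theorem, $\chi$ is a charge for rare subwords, and $X(w)$ denotes the sum of $\chi$ over all subwords of $w$, counted by position.

**Theorem 10** *There are constants $c_1\in(0,1]$, $C$, and $M$, and for each $q\in Q$ a function $\chi$ with $0\le\chi(u)\le C|u|$, such that*

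1. *independent letters $y_1,y_2,\dots$ with probability $q$ satisfy $\sum_{l\ge1}\mathbf E\chi(y_1\cdots y_l)\le c_1/2$;*
2. *every convex word of length $m\ge2M$ satisfies $\mathbf E[g(w)+X(w)]\ge c_1m$.*

**Proof** Put $\gamma=\alpha/5$, take $a_2$ from Lemma 9, and choose $a_0\in(1,a_2)$. This determines $r$. Let $C_0\ge(2\rho+1)\omega(1)$ be positive, and take $\ell$ from Lemma 8 with $H=2rC_0/\delta$. We let $M$ be large. No constant below depends on $M$.

Call a word $u$ *typical* if its density is within $|u|^{\gamma-1/2}$ of $q$. Typical words of length at least $M/2$ are centered. Call a word of length $N=\lfloor M^{1-3\gamma}\rfloor$ *slow* if it or its reversal satisfies the event of Lemma 9. Put

$$\chi_0(u)=|u|\cdot\mathbf 1\{|u|\ge M/2\text{ and }u\text{ is not typical}\}+\mathbf 1\{u\text{ is slow}\},$$

and let $X_0$ be the sum of $\chi_0$ over the subwords of $w$. By Hoeffding's inequality and Lemma 9, independent letters satisfy

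$$\sum_l\mathbf E\chi_0(y_1\cdots y_l)=O(M^{4\gamma-1})=o(M^{\alpha-1}).\tag{6}$$

Let the root $w$ be *active*. A child of an active node is active if it is heavy and has length at least $M$, or if it is light and has length at least $2M$. The active nodes form segments of heavy paths. There are at most $m/(2M)$ segments, because each one but the first arises from a cut into two parts of length at least $2M$.

Each segment ends in a pure node, or else it leaves an inactive heavy child, the *remainder*, of length in $[M/2,M)$. The inactive light children of active nodes are called *pieces*. The pieces, the remainders, and the pure active nodes partition $w$. Let $W$ be the sum of $|u|^\alpha$ over the pieces, and let $V$ be the number of typical active nodes.

*(i): The pieces are numerous.* On each segment there is a node of length at least $2M$ from which on all light children are pieces. So if the segment has a remainder, its pieces have a greater total length than the remainder. Pure active nodes are not typical, and their total length is at most $X_0$. Hence the pieces have total length at least $(m-X_0)/2$. Each is shorter than $2M$, so

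$$W+X_0\ge M^{\alpha-1}m/4.\tag{7}$$

*(ii): Each active node costs a constant.* By (G1), $g(w)$ is at least the sum of $g$ over the partition. By (G2), the remainders and the pure active nodes contribute at least $-2\rho X_0$.

Consider the sum of $g(u)-\delta|u|^\alpha$ over the pieces. The pieces whose parent is not typical contribute at least $-(2\rho+1)X_0$. For a typical active node, given the cuts above it, the expected contribution of its light child is at least $-C_0$ by Lemmas 4 and 6. Therefore

$$\mathbf Eg(w)\ge\delta\,\mathbf EW-C_0\,\mathbf EV-(4\rho+1)\,\mathbf EX_0.\tag{8}$$

*(iii): The active nodes are few.* Suppose that a typical active node is $\ell$-quiet. For $\ell\le k\le N$, (1) gives

$$|S_k-qk|\le a_0\sigma\sqrt k+kM^{\gamma-1/2}\le(a_0\sigma+M^{-\gamma/2})\sqrt k\le a_2\sqrt{q(1-q)k}$$

when $M$ is large. So its prefix of length $N$ is slow, and similarly its suffix. Assign to the node the one of these that lies next to its parent's cut; for the root take the prefix. No subword is assigned more than twice. Hence there are at most $2X_0$ such nodes.

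Next we bound the sum of $J_\ell(v)$ over the active nodes $v$. The last $r$ nodes of all segments together contribute at most $r\ell^\alpha m/(2M)$. For any other node, $J_\ell(v)$ is attained by the light child of an active node, and each light child is used at most $r$ times. At most $m/(2M)$ of these children are not pieces. The sum is therefore at most $rW+r\ell^\alpha m/M$.

Apply Lemma 8 to each typical active node, given the cuts above it. We obtain

$$H(\mathbf EV-2\,\mathbf EX_0)\le r\,\mathbf EW+r\ell^\alpha m/M.\tag{9}$$

By the choice of $H$, inequalities (7)–(9) give, for a constant $C_1$,

$$\mathbf Eg(w)\ge\frac\delta8M^{\alpha-1}m-\frac\delta2\,\ell^\alpha\frac mM-C_1\mathbf EX_0.$$

Put $\chi=C_1\chi_0$ and $c_1=\delta M^{\alpha-1}/16$. For large $M$, the second assertion follows from the last inequality and the first from (6). □

## 7. Linear Growth under an Arbitrary Noisy Distribution

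### 7.1 Piecewise Constant Class Probabilities

The $t$ training examples divide the line into gaps numbered $0,\dots,t$. The *pattern* of the data consists of the training word and, for each gap, the list of the classes of the pruning examples in it.

Consider a pruning with the training labeling. Call a pruning example *doubtful* unless it lies between two consecutive training examples that the pruning both assigns to its class. Every misclassified example is doubtful. The number of doubtful examples depends only on the pattern and the pruning.

Let $\varphi:[0,1]\to(0,1)$ be a step function and put $q_i=\varphi(i/t)$. In the *reference model* the pattern is generated as follows, with all choices independent. Letter $i$ is a one with probability $q_i$. Gap $i$ receives a geometric number of examples with mean $\lambda=n/(t+1)$, each of which is positive with probability $q_i$.

**Lemma 11** *For every $\mu>0$ there are $c_2,c_3>0$, depending only on $\nu$, $\rho$, and $\mu$, with the following property. Let $\varphi$ take values in $Q$ on a set of measure greater than $\mu$, let $t/\rho\le n\le\rho t$, and let $t$ be large enough in terms of $\varphi$. Then in the reference model, with probability at least $1-e^{-c_3t}$, some pruning has at most $\bigl(\int\min(\varphi,1-\varphi)-c_2\bigr)n$ doubtful examples.*

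**Proof** We choose a small $\varepsilon<\nu$, then a large $M'\ge\max(2M,1/\varepsilon)$, and then a large $M''\ge2M'$. Call an event *likely* if it fails with probability at most $e^{-ct}$ for large $t$, where $c>0$ does not depend on $\varphi$.

By McDiarmid's (1989) inequality, a sum over positions of bounded functions of at most $M''$ consecutive letters is likely to be within any prescribed positive multiple of $t$ of its mean. Only $O(1)$ positions lie within $M''+1$ of a jump of $q_i$, and we absorb them into the error terms.

Reveal the number of ones and the cuts of all impure nodes longer than $M''$. The unexplored nodes are called *blocks*. A block is *sound* if its length is in $[M',M'']$ and $q_i$ has a constant value $q$ on it and on its bordering gaps.

*(i): Most noisy positions lie in sound blocks.* Let $N=\lfloor M''/2\rfloor$. Call a word of length $N$ *flat* if it or its reversal satisfies $|S_k-\vartheta k|\le\sqrt{2M'k}$ for some $\vartheta$ and all $k\le N$. The deviations of that word are then at most $2\sqrt{2M'k}$ in absolute value. By the invariance principle and the law of the iterated logarithm, the probability that independent letters form a flat word tends to 0 as $N\to\infty$, uniformly for $q\in[\varepsilon,1-\varepsilon]$.

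A block shorter than $M'$ is the light child of a node longer than $M''$. By (1), that node has score at most $\sqrt{2M'}$, so the block is a prefix or a suffix of a flat subword. A block longer than $M''$ is pure, so each of its positions is an end of a flat subword. Each flat subword accounts for at most $2M'$ positions in this way. For large $M''$ it is thus likely that at most $\varepsilon t$ positions with $q_i\in[\varepsilon,1-\varepsilon]$ lie outside sound blocks.

Three further statements are likely. First, at most $2\varepsilon t$ positions with $q_i\notin[\varepsilon,1-\varepsilon]$ carry their less probable letter. Second, the sum of $|w|\,|\theta-q|$ over the sound blocks $w$ is at most $2\varepsilon t$. To see this, bound the total length of the subwords of length in $[M',M'']$ with $|\theta-q|>\varepsilon$; its mean is at most $t\sum_{l\ge M'}2le^{-2\varepsilon^2l}$.

For the third statement, call a sound block with $q\in Q$ a *working* block, and let $t_Q\ge\mu t$ be the number of positions with $q_i\in Q$. By the first part of Theorem 10, it is likely that the sum of $X$ over the working blocks is at most $c_1t_Q/2+\varepsilon t$.

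*(ii): The working blocks have a linear total credit.* Given the revealed cuts, the working blocks are independent convex words. The variables $\Gamma(w)+X(w)$ have uniformly exponential tails, and they are independent apart from the gap that two neighbors share. By Theorem 10, their means are at least $c_1|w|$. Apply Bernstein's inequality to the odd and the even working blocks separately. Together with (i), this shows it to be likely that

$$\sum_{w\text{ working}}\Gamma(w)\ge c_1(t_Q-\varepsilon t)-\varepsilon t-(c_1t_Q/2+\varepsilon t)\ge c_1\mu t/2-3\varepsilon t.\tag{10}$$

*(iii): The pruning.* Keep all nodes above the blocks. In each working block use a pruning that attains $\Gamma$. Collapse the other sound blocks into leaves. Leave the remaining blocks unpruned.

By the definition of credit, the number of doubtful examples in the inner gaps of a working block is at most the number of positive examples there minus $\Gamma$. Hence the total number of doubtful examples is at most $U-\sum_w\Gamma(w)$. Here $U$ counts the positive examples in the inner gaps of working blocks, all examples in the gaps that border a sound block, and the doubtful examples in all other gaps.

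Given the training word, $U$ is a sum of independent terms, one for each gap, and each term is dominated by a geometric variable. We bound their means.

- At most $2\varepsilon t$ gaps border a sound block.
- An inner gap of a working block has mean $\lambda q=\lambda\min(q,1-q)$.
- An inner gap of a collapsed block has mean at most $\lambda(\min(q,1-q)+2|\theta-q|)$.
- By (i), all but $O(\varepsilon t)$ of the remaining gaps lie between two positions at which the more probable class is predicted. These have mean $\lambda\min(q_i,1-q_i)$.

It is therefore likely that $U\le n\int\min(\varphi,1-\varphi)+O(\varepsilon t)$, with an implied constant that depends only on $\rho$. Combining this with (10) and choosing $\varepsilon$ small proves the lemma. □

### 7.2 The Size and Error of the Pruned Tree

The exponent $c_3$ does not depend on $\varphi$. This lets us reach an arbitrary measurable $\eta$ by a change of measure.

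**Theorem 12** *Let the attribute $x$ have no atoms, let $R^*>0$, and let $\mathbf{Pr}\{\eta(x)=1/2\}=0$. For every $\rho\ge1$ there is a $c>0$, depending on $\rho$ and the distribution, with the following property. Let $t\to\infty$ with $t/\rho\le n\le\rho t$. Let $T'$ be obtained by REP, under any of the three labelings, from the fully grown Gini tree. Then, with probability tending to one,*

1. *$T'$ makes at most $(R^*-c)n$ errors on the pruning set;*
2. *$T'$ has at least $ct$ leaves;*
3. *the true error of $T'$ is at least $R^*+c$.*

**Proof** *(i): Error on the pruning set.* Applying the distribution function of $x$ to the data almost surely leaves the pattern unchanged. So in this part we may assume that $x$ is uniform on $[0,1]$. After exchanging the classes if necessary, there are $\nu,\mu>0$ with $\mathbf{Pr}\{2\nu\le\eta\le1/2-2\nu\}=2\mu$.

Let $\mathrm{kl}$ denote the relative entropy of two Bernoulli distributions. For every $\varepsilon>0$ there is a step function $\varphi$ with values in $(0,1)$ and $\int\mathrm{kl}(\eta,\varphi)\le\varepsilon$. It is obtained by truncating $\eta$ away from 0 and 1 and then approximating in $L^1$. By Pinsker's inequality, $\int|\eta-\varphi|\le\sqrt\varepsilon$. For small $\varepsilon$, Lemma 11 therefore applies, and $\int\min(\varphi,1-\varphi)\le R^*+c_2/2$.

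Put $c_4=c_2/2$. Let $\mathcal B$ be the set of patterns for which every pruning has more than $(R^*-c_4)n$ doubtful examples. Let $P$ be the real distribution of the pattern. Let $P'$ be the reference distribution conditioned on there being exactly $n$ pruning examples. By Stirling's formula the conditioning event has probability $e^{-o(t)}$, so $P'(\mathcal B)\le e^{-(c_3-o(1))t}$.

Under both $P$ and $P'$, the vector of gap counts is uniform over all nonnegative integer vectors with sum $n$. So $P'$ is obtained from the real attribute values by drawing each class with the appropriate probability $q_i$ in place of $\eta(x)$. By the Glivenko–Cantelli theorem, this $q_i$ equals $\varphi(x)$ for all but $o(t)$ examples in expectation. Since $\mathrm{kl}(\cdot,q_i)$ is bounded, the relative entropy satisfies

$$\mathrm{KL}(P\,\|\,P')\le(t+n)(\varepsilon+o(1)).$$

The data processing inequality now gives

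$$P(\mathcal B)\le\frac{\mathrm{KL}(P\,\|\,P')+\ln2}{\ln(1/P'(\mathcal B))}\le\frac{(1+\rho)\varepsilon}{c_3}+o(1).$$

Neither $\mathcal B$ nor $c_3$ depends on $\varepsilon$, so $P(\mathcal B)\to0$. By (R), $T'$ makes at most $(R^*-c_4)n$ errors with probability tending to one.

*(ii): Size.* Condition on the training set. There are at most $8^k$ prunings with at most $k$ leaves, counting all ways to label the leaves. Each of them has true error at least $R^*$. By Hoeffding's inequality, it makes at most $(R^*-c_4)n$ errors with probability at most $e^{-2c_4^2n}$. For $k=\lfloor c_4^2n/3\rfloor$ the union bound tends to zero. By (i), $T'$ has more than $k$ leaves with probability tending to one.

*(iii): True error.* With probability tending to one, the Bayes classifier makes at least $(R^*-c_4/2)n$ errors on the pruning set. By (i), the region on which $T'$ disagrees with it then contains at least $c_4n/2$ pruning examples.

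Given the training set, this region is one of at most $2^t$ sets, because $T'$ is constant on the leaves of $T$. A fixed set of probability at most $b$ contains that many examples with probability at most $2^nb^{c_4n/2}$. For a small constant $b$ the union bound tends to zero. So, with probability tending to one, the region has probability greater than $b$.

Choose $b'>0$ with $\mathbf{Pr}\{|2\eta-1|<b'\}\le b/2$. The excess error of $T'$ is the integral of $|2\eta-1|$ over the region, which is at least $bb'/2$. □

### 7.3 Implications of the Analysis

Since $T$ has at most $t$ leaves, the pruned tree has size $\Theta(t)$. This covers pure noise with any class probability other than 0, 1/2, and 1. It also covers any target concept on the line whose labels are flipped with a probability in $(0,1/2)$. Reserving one third of the data for pruning, or 99 per cent of it, changes only the constant. The theorem also determines how the data must be divided for the method to be consistent.

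**Corollary 13** *Let the distribution be as in Theorem 12, and let $t\to\infty$ with $n/t$ bounded away from zero. The true error of $T'$ converges to $R^*$ in probability if and only if $n/t\to\infty$.*

**Proof** If $n/t$ is bounded along a subsequence, then Theorem 12 excludes convergence.

For the converse, note that at most $2^t$ classifiers are constant on the leaves of $T$. By Hoeffding's inequality, with probability tending to one, their error rates on $n'$ independent examples are all within $\sqrt{t/n'}$ of their true errors. Apply the first part of Theorem 12, with the training labeling, to an auxiliary pruning set of size $\rho t$, where $\rho$ is an integer. It follows that, with probability tending to one, some pruning of $T$ has true error at most $R^*+\rho^{-1/2}$. By (R), the true error of $T'$ is then at most $R^*+\rho^{-1/2}+2\sqrt{t/n}$. As $\rho$ is arbitrary, the claim follows. □

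### 7.4 Limitations of the Analysis

The analysis concerns one attribute. With several attributes, the constraints that the earlier splits impose on a node need not be convex, and Lemma 1 is not available.

The Gini index matters in Lemma 7. The score at which small cuts stop competing is $\sigma$, and this is exactly the critical value in Lemma 9. For information gain near $\theta=1/2$, cutting off a single example is already as good as a distant cut of score about $\sqrt{2\ln2}\,\sigma$. We do not know whether Theorem 12 holds for information gain at every ratio.

The constant $c$ that the proof gives is extremely small and does not predict the slopes seen in experiments. Finally, we prove the conclusion for which the conjecture on safe nodes was proposed, but we neither prove nor refute the conjecture itself.

## 8. Related Work

Positive guarantees for pruning usually come with a penalty on the size of the tree (Kearns & Mansour, 1998; Gey, 2012; Klusowski, 2020). Xu, Cai, and Tan (2026) obtain adaptive rates for regression trees with a stopping threshold that grows logarithmically in the sample size on the scale of $Z(w)^2$. Theorem 12 shows that an independent pruning set of proportional size, used as REP uses it, is no substitute for such a device.

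The preference of greedy splitting for end cuts is classical (Breiman et al., 1984; Ishwaran, 2015). Cattaneo, Klusowski, and Tian (2022) use it to show poor pointwise behavior of regression trees on noise. Conditioning on the selected splits is the basis of selective inference for trees; Nakamura (2026) treats Gini trees with binary outcomes. The fact that optimal cuts fall on class boundaries goes back to Fayyad and Irani (1992).

Several of our tools are borrowed from probability theory. Resampling a path between boundaries and comparing it monotonically with a simpler path is a standard method for Gibbsian line ensembles (Corwin & Hammond, 2014). The critical role of the constant 1 for square root boundaries is known from Breiman (1967) and from the theory of slow points (Greenwood & Perkins, 1983). The nearly straight paths of Section 6 are approximate versions of balanced, or Sturmian, words.

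## 9. Conclusion

We have proved that REP leaves a tree of linear size when the tree is fully grown with the Gini index on one numerical attribute. The result holds for every fixed division of the data and for every two-class distribution with a non-atomic attribute, positive Bayes error, and $\eta\ne1/2$ almost surely. The surplus leaves keep the error a constant above the Bayes error, however large the sample is.

The proof also explains why the growth occurs. Every cut gives its children room to fluctuate, so a newly cut subtree offers REP a gain that is a power of its size. Long sequences of tiny cuts could cancel these gains, but under the Gini index they are too rare to do so. Whether the same is true for information gain, and for several attributes, remains open.
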